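# ON THE MAXIMAL DEVIATION OF THE REGRESSOGRAM, SIMULTANEOUSLY IN THE NUMBER OF BINS

Claude

*Autonomous unpublished manuscript*

Major [9] found the limit law of the maximal error of the regressogram when the number of bins is chosen before the data are seen. Under his smoothness and exponential moment assumptions, we find the limit law simultaneously over an arbitrary set of bin numbers in his range. The set enters through a single quantity, an effective number of partitions. We determine its order for every set, and its exact asymptotics for every block of consecutive integers. For blocks of logarithmic length the answer is an average over random lattices.

Let $(\xi_i,\eta_i)$, $i=1,2,\dots$, be i.i.d. pairs with $0\le\eta_i\le1$. Denote by $f$ the density of $\eta_1$, and by $R(x)$ and $\sigma^2(x)$ the mean and variance of $\xi_1$ given $\eta_1=x$. We assume:

(1) $f,\sigma,R$ are Lipschitz on $[0,1]$, $f$ and $\sigma$ are bounded away from zero, and $\sup_xE(e^{t_0|\xi_1|}\mid\eta_1=x)<\infty$ for some $t_0>0$.

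The *bins* of an integer $a$ are the intervals $[k/a,(k+1)/a)$, $0\le k<a$. The point $1$ is counted with the last bin. Let $R_{n,a}(x)$ be the average of those $\xi_i$, $i\le n$, whose $\eta_i$ lies in the bin of $x$ (zero if there are none), and put

$$D_{n,a}(x)=\sqrt{\frac{nf(x)}a}\;\frac{R_{n,a}(x)-R(x)}{\sigma(x)} .$$

Let $\mathcal A=\mathcal A_n$ be a non-empty, non-random finite set of positive integers. Write $A=\min\mathcal A$, $B=\max\mathcal A$, $\ell=\log B$, and let $\mathcal I$ be the family of all bins of all $a\in\mathcal A$.

Let $W(I)$ be the increment over $I$ of a Wiener process on the line, and let $Z_I=W(I)/\sqrt{|I|}$. With $\Psi$ the standard normal tail function, define $t_I(q)$ by $\Psi(t_I(q))=q|I|$. In each single partition, the expected number of bins with $Z_I>t_I(q)$ is then $q$. The *effective number of partitions* is

$$\nu=\nu(\mathcal A)=\ell^4\,P\big(Z_I>t_I(\ell^{-4})\text{ for some }I\in\mathcal I\big).$$

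It depends on $\mathcal A$ alone, and $\nu\le|\mathcal A|$. Put

$$z_a(y)=\sqrt{2\log a-\log\log a+2\log\nu+y}.$$

**THEOREM 1.** *Suppose that (1) holds and*

$$\frac{A^3}{n\log n}\to\infty,\qquad \frac{B\log^7n}{n}\to0. \tag{2}$$

*Then for every real $y$*

$$P\Big(\sup_x|D_{n,a}(x)|<z_a(y)\text{ for all }a\in\mathcal A\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt\pi}\Big), \tag{3}$$

$$P\Big(\sup_xD_{n,a}(x)<z_a(y)\text{ for all }a\in\mathcal A\Big)\to\exp\Big(-\frac{e^{-y/2}}{2\sqrt\pi}\Big). \tag{4}$$

Since the limits are continuous in $y$, we may replace $\nu$ by any asymptotically equal quantity. When $\mathcal A$ has one element, $\nu\to1$ by Theorem 3 below. This case, with $n^\alpha<a<n^\beta$ and $\frac13<\alpha<\beta<1$, is Theorem 1 of [9]. The other two limit laws of [9] extend in the same way.

**THEOREM 1′.** *Suppose in addition that $R$ has a Lipschitz derivative. Replace $R_{n,a}$ by its linear interpolant between the midpoints of the bins, and restrict $x$ to $[\frac1{2a},1-\frac1{2a}]$. Then (3) and (4) hold with the first condition of (2) weakened to $A^5/(n\log n)\to\infty$.*

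**THEOREM 2.** *Let $f_{n,a}(x)$ be $a/n$ times the number of observations in the bin of $x$, and let $\sigma^2_{n,a}(x)$ be the empirical variance of their responses. Theorems 1 and 1′ remain true if $f,\sigma$ are replaced by $f_{n,a},\sigma_{n,a}$ in $D_{n,a}$.*

Thus we obtain a confidence band whose asymptotic coverage is at least the right side of (3), however the number of bins is selected from $\mathcal A$ using the data. The bound is attained by a rule that selects a failing band whenever there is one. If $\nu\to\infty$, then with probability tending to one some of the uncorrected bands of [9] fail. The conditions on $A$ make the bias negligible; we make no claim of adaptation to unknown smoothness.

It remains to find $\nu$. For this we only need

$$A\to\infty,\qquad \log B\le C_0\log A\quad\text{for some constant }C_0. \tag{5}$$

Call the set of $a\in\mathcal A$ with $j\le\log^2a<j+1$ the $j$-th *layer*. Let $m_j$ be its size, and put $\mu=\sum_j\min(m_j,\ell)$.

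**THEOREM 3.** *Under (5), $c\mu\le\nu\le C\mu$ for large $n$, with positive constants depending only on $C_0$. Moreover $\nu\sim|\mathcal A|$, that is, the Bonferroni correction is asymptotically exact, if and only if*

$$\sum_{j:\ m_j>\varepsilon\ell}m_j=o(|\mathcal A|)\qquad\text{for every }\varepsilon>0. \tag{6}$$

For blocks of consecutive integers we need two constants. Let $X_1,X_2$ be independent copies of the process $X(t)=W([0,t])-t/2$, $t\ge0$. For a bounded set $K$ in the plane put

$$\operatorname{cap}K=E\sup_{(p,r)\in K}\exp\big(X_1(M-p)+X_2(M+p-r)\big),\qquad \operatorname{cap}\emptyset=0,$$

where $M$ is so large that the arguments are non-negative. Shifting the argument of $X_1$ or $X_2$ forward multiplies the supremum, in law, by an independent factor of mean one. So cap does not depend on $M$ and is translation invariant. It is also monotone, subadditive, at least $1$ on non-empty sets, and uniformly continuous in the Hausdorff metric on the non-empty subsets of a bounded set.

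For a plane lattice $\Gamma$ of covolume one, take $\tau$ uniform on $\mathbb R^2/\Gamma$ and put

$$\Pi(\Gamma)=\{s:\ (s,v)\in\Gamma+\tau\text{ for some }0\le v<1\}.$$

Let $\Pi$ be this stationary point process when $\Gamma$ is drawn from the $SL_2(\mathbb R)$-invariant probability measure on such lattices. By subadditivity the following limits exist for $\theta>0$ and $w\ge0$:

$$G(\theta)=\lim_{T\to\infty}\frac1TE\operatorname{cap}\big((\theta^{-1}\Pi\cap[0,T])\times\{0\}\big),\qquad H(w)=\lim_{T\to\infty}\frac1T\operatorname{cap}\big([0,T]\times[0,w]\big).$$

**THEOREM 4.** *Let $\mathcal A=\{A,A+1,\dots,B\}$ satisfy (5), and put $L=B-A+1$.*

*(a) If $L/\log A\to0$, then $\nu\sim L$.*

*(b) If $L/(2\log A)\to\theta\in(0,\infty)$, then $\nu\sim2G(\theta)\log A$. Here $0<G(\theta)<\theta$.*

*(c) If $L/\log A\to\infty$ and $2L\log A/A\to w\in[0,\infty)$, then $\nu\sim2H(w)\log A$. Here $H(w)\ge H(0)=1$.*

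*(d) If $L\log A/A\to\infty$, then $\nu\sim\frac13(\log^3B-\log^3A)$.*

Every sequence of blocks has a subsequence of one of these four types. By (c), $\nu\sim2\log A$ throughout the range $\log A\ll L\ll A/\log A$, so there further partitions cost nothing. We have no closed form for $G(\theta)$, or for $H(w)$ with $w>0$.

By (d), under (1) *all* the bands of [9] hold at once. If $\mathcal A$ consists of all integers between $n^\alpha$ and $n^\beta$, where $\frac13<\alpha<\beta<1$, then (3) and (4) hold with the critical values

$$\sqrt{2\log a-\log\log a+6\log\log n+2\log\tfrac{\beta^3-\alpha^3}3+y}.$$

For every $a$ the ratio of this value to the uncorrected one tends to $1$.

For a single partition, bands are available in several dimensions and under weaker moment assumptions than ours; see Cattaneo, Farrell and Feng [3] and Neumeyer, Rabe and Trabs [11]. For kernel estimators, the order of the maximal error uniformly in the bandwidth was found in [7], and its first-order constant in [6]. Armstrong and Kolesár [1] give a limit law over bandwidths at a fixed point $x$. Chernozhukov, Chetverikov and Kato [4] treat a set of smoothing parameters in density estimation by the bootstrap, and remark that no extreme value law was known for a set with more than one element.

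The closest limit theorems are those for Gaussian scan statistics [16], [8], [15], [13], where the windows move continuously or along a fine grid. The constants $1$ and $\frac14$ behind (c) with $w=0$ and (d) already occur there. Our windows are tied to the fractions $k/a$, with $a$ in an arbitrary set. To our knowledge the law for such sets, the criterion (6) and the classification of Theorem 4 are new. We combine Pickands' double sum method [12] with Poisson approximation [2], as is done in [15]. The description of the points $jx \bmod 1$ by lattices is familiar from the three gap theorem; see [10].

We prepare the proofs by five lemmas. In them (5) is assumed, $\ell^{-4}\le q\le\ell$, $t_I=t_I(q)$, and $n$ is large. The positive constants $c,C$ depend only on $C_0$ unless otherwise stated. Terms $o(1)$ may depend on the fixed parameters $T$ and $\varepsilon$. For $S\subset\mathcal I$ write

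$$\mathcal E(S)=\{Z_I>t_I\text{ for some }I\in S\}.$$

The standard bounds on the normal hazard rate give, for $t\ge1$ and $z\ge0$,

$$\Psi(t+z)\le\Psi(t)e^{-tz},\qquad\Psi(t-z)\le\Psi(t)e^{2tz}. \tag{7}$$

They also give $\Psi(t-s/t)/\Psi(t)\to e^s$ locally uniformly in $s$ as $t\to\infty$, and

$$t_I^2=2\log(1/|I|)+O(\log\ell),\qquad|t_I-t_J|\le C\ell^{-1/2}\big|\log(|I|/|J|)\big|. \tag{8}$$

We use the metric $d(I,J)=\ell\,|I\triangle J|/|I\cup J|$. The correlation $\rho=|I\cap J|/\sqrt{|I||J|}$ of $Z_I$ and $Z_J$ satisfies

$$1-d/\ell\le\rho\le\sqrt{1-d/\ell}\le1-d/(2\ell),\qquad\rho\le\sqrt{|J|/|I|}. \tag{9}$$

If $I,J$ are bins of $a,a'$ and $d(I,J)\le D\le\ell/2$, then their lengths differ at most by a factor $2$, and

$$\text{corresponding endpoints differ by at most }\frac{2D}{a\ell},\qquad|a-a'|\le\frac{CDa}\ell,\qquad|\log^2a-\log^2a'|\le CD. \tag{10}$$

Choose a maximal subfamily of $\mathcal I$ with mutual distances at least $1$, and call its members *centres*. Assigning each bin to a centre at distance less than $1$ divides $\mathcal I$ into *cells*. If two centres have length at least $h$, then their left or their right endpoints differ by at least $h/(2\ell)$. Counting separated points in the plane therefore gives:

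(11) At most $CD^2$ centres lie within distance $D$ of a given bin, for $1\le D\le\ell/2$.

(12) At most $C\ell^2(1+h_0/h)$ centres with length in $[h,2h)$ meet a given interval of length $h_0$.

In one layer all lengths equal $h(1+O(1/\ell))$ for a common $h$, so the layer contains at most $C\ell/h$ centres. The total length of all its bins is $m_j$. Hence

$$\sum_{I\text{ centre}}|I|\le C\mu,\qquad1\le\mu\le C\ell^3. \tag{13}$$

**LEMMA 1.** *Let $I,I'$ be bins with $|I|\ge|I'|$. Let $S,S'$ be sets of bins at distance less than $1$ from $I,I'$ respectively. Then*

$$P\big(\mathcal E(S)\cap\mathcal E(S')\big)\le\begin{cases}Cq|I|e^{-c\,d(I,I')}&\text{if }d(I,I')\le\ell/4,\\ \ell^CA^{-c}|I'|&\text{if }d(I,I')>\ell/4.\end{cases}$$

*In particular $P(\mathcal E(S))\le Cq|I|$.*

PROOF OF LEMMA 1. Put $t=t_I$ and suppose first that $d(I,I')\le\ell/4$. Let $F$ be the union of the four intervals of radius $4|I|/\ell$ about the endpoints of $I$ and $I'$. By (10), $J\setminus F=I\setminus F$ for $J\in S$, and likewise for $S'$. For all $J\in S\cup S'$ we have $|W(J\cap F)|\le\zeta\sqrt{|I|/\ell}$, where $\zeta$ is a constant multiple of the normalized oscillation of $W$ on the components of $F$. The variable $\zeta$ has uniformly subgaussian tails and is independent of

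$$U=W(I\setminus F)/\sqrt{|I|}+W(I'\setminus F)/\sqrt{|I'|}.$$

The variance of $U$ is at most $2+2\rho$, where $\rho$ is the correlation of $Z_I$ and $Z_{I'}$. By (8), on $\mathcal E(S)\cap\mathcal E(S')$ we have $U>2t-C(1+\zeta)/\sqrt\ell$. Put $u=2t/\sqrt{2+2\rho}$, so that $t(1+(1-\rho)/4)\le u\le\sqrt2\,t$. By (7) the probability is at most

$$2E\Psi\big(u-C(1+\zeta)/\sqrt\ell\big)\le C\Psi(u)\le C\Psi(t)e^{-t^2(1-\rho)/4}.$$

The first bound now follows from (8) and (9).

In the second case put $h=|I|$, $h'=|I'|$, $t'=t_{I'}$ and $v=t^2+t'^2$. By (9), all correlations between $S$ and $S'$ are at most $\rho_*=\min(0.9,\,2\sqrt{h'/h})$. On our event the maximum of $tZ_J+t'Z_{J'}$ over $S\times S'$ exceeds $v-C$. The expectation of this maximum is at most $C$, because (10) gives $E\max_{J\in S}|Z_J-Z_I|\le C/\sqrt\ell$, and similarly for $S'$. Each of these variables has variance at most $v(1+\rho_*)$.

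By Borell's inequality, a Gaussian maximum exceeds its mean by $s$ with probability at most $\exp(-s^2/(2\max\operatorname{Var}))$. With (8) this gives the bound

$$Ce^{-v/(2+2\rho_*)}\le\ell^C(hh')^{\frac1{1+\rho_*}}=\ell^C\,h'\,h^{\frac{1-\rho_*}{1+\rho_*}}\,(h/h')^{\frac{\rho_*}{1+\rho_*}}.$$

The last factor is bounded, and $h\le1/A$. ∎

Fix $T\ge1$. For real $b>1$ and real $x$, put $\kappa=\kappa(b)=2b\log b$ and give the bin $[s,s+1/a)$ the coordinates

$$p=\kappa(s-x),\qquad r=\log^2a-\log^2b.$$

The *box* $Q(b,x)$ consists of the bins of $\mathcal I$ with $(p,r)\in[0,T)^2$. Let $K(b,x)$ be the set of their coordinates.

**LEMMA 2.** *For fixed $T$, uniformly over the non-empty boxes,*

$$P\big(\mathcal E(Q(b,x))\big)=(1+o(1))\,\frac qb\operatorname{cap}K(b,x).$$

PROOF OF LEMMA 2. Define $t$ by $\Psi(t)=q/b$. For a bin $I$ of the box put $r'=\kappa(1/b-1/a)$. Then $0\le r'\le r$ and $r'=r+o(1)$. The bin arises from

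$$I_0=[x+T/\kappa,\ x+1/b-T/\kappa)$$

by adding an interval of length $u/\kappa$ on the left and one of length $v/\kappa$ on the right, where $u=T-p$ and $v=T+p-r'$. So $W(I)=W(I_0)+(W_1(u)+W_2(v))/\sqrt\kappa$, with Wiener processes $W_1,W_2$ independent of each other and of $Z_{I_0}$. The inequality $Z_I>t_I$ is equivalent to

$$Z_{I_0}>t_I\sqrt{1+\frac{u+v}{\kappa|I_0|}}-\frac{W_1(u)+W_2(v)}{\sqrt{\kappa|I_0|}}.$$

Here $\kappa|I_0|=2\log b-2T\sim t^2$ and $t(t_I-t)\to0$, by (8). Put $X_i(u)=W_i(u)-u/2$, and let $\zeta$ be the maximum of $|W_1|+|W_2|$ on $[0,2T]$. The right side equals

$$t-t^{-1}\big[X_1(u)+X_2(v)+o(1)(1+\zeta)\big].$$

Consequently the probability is $E\Psi(t-Y/t)$, where $Y$ is the maximum of the bracket over the box. By continuity of $X_2$, the difference between $Y$ and $\max_{K(b,x)}(X_1(T-p)+X_2(T+p-r))$ tends to zero, uniformly over the boxes. By (7), $\Psi(t-Y/t)/\Psi(t)\le e^{2|Y|}\le e^{C(T+\zeta)}$. Dominated convergence and $\operatorname{cap}K(b,x)\ge1$ finish the proof. ∎

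The next lemma expresses the whole probability through the following quantity, which does not depend on $q$:

$$\nu_T=\frac1{T^2}\int2\log b\,\Big(\int_{\mathbb R}\operatorname{cap}K(b,x)\,dx\Big)\,d(\log^2b). \tag{14}$$

**LEMMA 3.** *Suppose that $q\mu\le C_1$. There are $T_0$ and $C$, depending only on $C_0,C_1$, such that for fixed $T\ge T_0$*

$$\big|\log P(Z_I\le t_I\text{ for all }I\in\mathcal I)+q\nu_T\big|\le(C/T+o(1))\,q\mu,$$

$$\big|\log P(|Z_I|\le t_I\text{ for all }I\in\mathcal I)+2q\nu_T\big|\le(C/T+o(1))\,q\mu.$$

PROOF OF LEMMA 3. Since nothing is known about the position of the bins, we use a randomly shifted grid. Let $\omega=(\omega_1,\omega_2)$ be uniform on the unit square, and put

$$\log^2b_j=T(j+\omega_1),\qquad x_{ji}=T(i+\omega_2)/\kappa(b_j)\qquad(j\ge0,\ i\in\mathbb Z).$$

The boxes $Q(b_j,x_{ji})$ partition $\mathcal I$. Consider the bins within distance $D\le\ell/2$ of a given bin. By (10), $\log^2a$ varies among them by at most $CD$. Among those belonging to the same $j$, so does $\kappa(b_j)s$. This has two consequences. First, for $T\ge T_0$ each cell meets at most four boxes. Second, two cells whose centres are at distance $d\le\ell/4$ lie in one and the same box, except for a set of $\omega$ of measure at most $C(1+d)/T$.

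Let $\lambda(\omega)=\sum_QP(\mathcal E(Q))$. Lemma 1 and (13) give $\lambda(\omega)\le Cq\mu$. Lemma 2 gives $E_\omega\lambda=(1+o(1))q\nu_T$, and therefore $E_\omega\lambda=q\nu_T+o(q\mu)$.

Write $Q\sim Q'$ if a bin of $Q$ meets a bin of $Q'$. The event $\mathcal E(Q)$ is independent of the family of all $\mathcal E(Q')$ with $Q'\not\sim Q$. Let $P_0$ be the first probability in the lemma. In this situation Theorem 1 of [2] states that $|P_0-e^{-\lambda}|\le\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{Q\sim Q'}P(\mathcal E(Q))P(\mathcal E(Q')),\qquad\Sigma_2=\sum_{Q\sim Q',\,Q\ne Q'}P\big(\mathcal E(Q)\cap\mathcal E(Q')\big).$$

For given $Q$, all bins of the boxes $Q'\sim Q$ lie in an interval of length $6/A$. There are $O(\ell)$ dyadic classes of lengths, so by (12) the centres meeting this interval have total length at most $C\ell^3/A$. Hence $\Sigma_1\le Cq\mu\cdot q\ell^3/A=o(q\mu)$.

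Each term of $\Sigma_2$ is at most the sum of $P(\mathcal E(V)\cap\mathcal E(V'))$ over the cells $V$ meeting $Q$ and $V'$ meeting $Q'$. An ordered pair of cells occurs at most $16$ times. There are three kinds of pairs.

(i) No bin of $V$ meets a bin of $V'$. The events are independent, and the contribution is $o(q\mu)$, as for $\Sigma_1$.

(ii) Some bins meet, and the centres are at distance greater than $\ell/4$. Given the shorter centre, (12) leaves at most $C\ell^3$ choices for the longer one. By Lemma 1 and (13) the contribution is at most $\ell^CA^{-c}\mu=o(q\mu)$.

(iii) The centres are at distance $d\le\ell/4$; this includes $V=V'$. Such a pair occurs only if $V\cup V'$ is not contained in one box. By Lemma 1, (11) and (13), the mean of the contribution over $\omega$ is at most

$$Cq\mu\sum_{D\ge1}D^2\cdot\frac DT\,e^{-cD}\le\frac{Cq\mu}T.$$

Thus $E_\omega|P_0-e^{-\lambda}|\le(C/T+o(1))q\mu$. Since $\lambda$ is bounded, $P_0$ is bounded away from zero once $T_0$ is large. Then $|\log P_0+\lambda|\le C|P_0-e^{-\lambda}|$ for all $\omega$, and averaging gives the first assertion.

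For the second, add the events $\mathcal E^-(Q)$ defined by $-W$; this doubles $\lambda$. The event $\mathcal E(Q)$ is increasing, and $\mathcal E^-(Q')$ is decreasing, in the independent increments of $W$ between consecutive endpoints of bins. By Harris' inequality they are negatively correlated. So the new error term is at most $6\Sigma_1+2\Sigma_2$, and the same argument applies. ∎

**LEMMA 4.** *Let $a\ne a'$ be positive integers and let $\Lambda$ be an arc of $\mathbb R/\mathbb Z$. The proportion of $k\in\{0,\dots,a-1\}$ with $ka'/a\in\Lambda$ is at most $|\Lambda|+|a-a'|/a$.*

PROOF OF LEMMA 4. Let $g=\gcd(a,a')$. The points $ka'/a$ are uniformly distributed on the multiples of $g/a$, and $g\le|a-a'|$. ∎

**LEMMA 5.** *For fixed $0<\varepsilon<1$,*

$$\nu\ge(1-C\varepsilon-o(1))\sum_j\min(m_j,\varepsilon\ell).$$

*Moreover $c\mu\le\nu\le C\mu$, and for fixed $T\ge T_0$*

$$\limsup_n|\nu_T/\nu-1|\le C/T. \tag{15}$$

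PROOF OF LEMMA 5. Take $q=\ell^{-4}$. The bound $\nu\le C\mu$ follows from Lemma 1 and (13).

Form $\mathcal A'$ by taking $\min(m_j,\lceil\varepsilon\ell\rceil)$ members from the $j$-th layer, so that $|\mathcal A'|\le C\ell^3$. By Bonferroni's inequality

$$q\nu\ge q|\mathcal A'|-\sum P(Z_I>t_I,\ Z_J>t_J),$$

where the sum runs over pairs of distinct bins of $\mathcal A'$. Disjoint pairs contribute at most $(q|\mathcal A'|)^2=o(q|\mathcal A'|)$. A bin meets at most $2|\mathcal A'|$ longer bins. So by Lemma 1 the intersecting pairs with $d>\ell/4$ contribute at most $\ell^CA^{-c}|\mathcal A'|^2=o(q|\mathcal A'|)$.

Now fix $a\in\mathcal A'$ and an integer $1\le D\le\ell/2$. We count the pairs with $d(I,J)\le D$, where $I=[k/a,(k+1)/a)$ and $J$ is a bin of some $a'\ne a$. By (10) there are at most $CD\varepsilon\ell$ choices of $a'$, and $ka'/a$ must be within $4D/\ell$ of an integer. By Lemma 4 and (10) this leaves at most $CDa/\ell$ choices of $k$, and then at most three choices of $J$. So there are at most $C\varepsilon D^2a$ such pairs. By Lemma 1 the pairs with $d\le\ell/4$ contribute at most

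$$\sum_{a\in\mathcal A'}\sum_{D\ge1}C\varepsilon D^2a\cdot\frac qa\,e^{-cD}\le C\varepsilon q|\mathcal A'|.$$

This proves the first assertion. A small fixed $\varepsilon$ then gives $\nu\ge c\mu$.

Finally $q\mu\to0$, and by the definition of $\nu$ the first probability in Lemma 3 equals $1-q\nu$. That lemma and $\mu\le C\nu$ give (15). ∎

PROOF OF THEOREM 1. Condition (2) implies (5) and $\ell\asymp\log n$. Fix $\gamma>0$ and take $q=\gamma/\nu$. By Lemma 5 and (13), this $q$ lies in $[\ell^{-4},\ell]$ and $q\mu$ is bounded. Apply Lemma 3 and (15), letting first $n$ and then $T$ tend to infinity. We get

$$P\big(Z_I\le t_I(\gamma/\nu)\text{ for all }I\big)\to e^{-\gamma},\qquad P\big(|Z_I|\le t_I(\gamma/\nu)\text{ for all }I\big)\to e^{-2\gamma}. \tag{16}$$

We now pass to the observations, and allow constants to depend on (1). Put

$$e_i=\frac{\xi_i-R(\eta_i)}{\sigma(\eta_i)},\qquad Y_{iI}=\frac{e_i1_I(\eta_i)}{\sqrt{f(\eta_i)|I|}},\qquad S_I=\frac1{\sqrt n}\sum_{i\le n}Y_{iI}.$$

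The vectors $(Y_{iI})_{I\in\mathcal I}$ are i.i.d., centred, and have exactly the covariance of $(Z_I)$. Their dimension is $N\le n^2$. With $\beta_n=C\sqrt B$ they satisfy

$$EY_{iI}^2=1,\qquad E|Y_{iI}|^{2+k}\le\beta_n^k\quad(k=1,2),\qquad E\exp(|Y_{iI}|/\beta_n)\le2.$$

Under these conditions, Proposition 2.1 of [5] states that the probabilities that $(S_I)$ and $(Z_I)$ lie in any given hyperrectangle differ by at most $C(\beta_n^2\log^7(Nn)/n)^{1/6}$. This tends to zero by (2). So (16) holds with $S_I$ in place of $Z_I$.

For each bin $I$ let $g_I$ be a non-random function, bounded on $I$ by a common constant. Bernstein's inequality and a union bound show that, with probability tending to one, for all $a\in\mathcal A$ and all bins $I$ of $a$,

$$\Big|\sum_{i\le n}(g_I1_I)(\eta_i)e_i\Big|+\Big|\sum_{i\le n}(g_I1_I)(\eta_i)-nE(g_I1_I)(\eta_1)\Big|\le C\sqrt{n\ell/a}. \tag{17}$$

All estimates below hold uniformly on such an event. Let $x_I$ be the midpoint of $I$, and $N_I$ the number of $\eta_i$ in $I$. Use (17) with $g_I=1$, with $g_I=f^{-1/2}$, and with $g_I=a\big(\sigma-\sigma(x_I)\sqrt{f(x_I)/f}\big)$. Since $B\ell^3/n\to0$, we obtain

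$$N_I=\frac{nf(x_I)}a\big(1+o(1/\ell)\big),\qquad S_I=O(\sqrt\ell), \tag{18}$$

$$\sum_{i\le n}\sigma(\eta_i)e_i1_I(\eta_i)=\sigma(x_I)\sqrt{\frac{nf(x_I)}a}\,\big(S_I+O(\sqrt\ell/a)\big).$$

Let $\bar R_I$ be the average of $R(\eta_i)$ over the $\eta_i\in I$. It follows that, for $x\in I$,

$$\sqrt{\frac{nf(x)}a}\,\frac{R_{n,a}(x)-\bar R_I}{\sigma(x)}=S_I+o(\ell^{-1/2}). \tag{19}$$

Further $\bar R_I-R(x)=O(1/a)$, and $\sqrt{n/A^3}=o(\ell^{-1/2})$ by (2). Hence $D_{n,a}(x)=S_I+o(\ell^{-1/2})$ for $x\in I$.

Since $\log\nu=O(\log\ell)$, we have, uniformly in $a\in\mathcal A$,

$$a\nu\,\Psi\big(z_a(y)+o(\ell^{-1/2})\big)\to\gamma:=\frac{e^{-y/2}}{2\sqrt\pi}.$$

So whenever $0<\gamma'<\gamma<\gamma''$, the level $z_a(y)+o(\ell^{-1/2})$ eventually lies strictly between $t_I(\gamma''/\nu)$ and $t_I(\gamma'/\nu)$. Apply (16) to $(S_I)$ and let $\gamma',\gamma''\to\gamma$. This gives (3) and (4). ∎

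PROOF OF THEOREM 1′. Up to (19), the first condition of (2) was used only to ensure that $A$ exceeds a positive power of $n$. Now $\int_I(R-R(x_I))f=O(a^{-3})$. So (17) with $g_I=a(R-R(x_I))$ gives

$$\bar R_I-R(x_I)=O\big(a^{-2}+a^{-1}\sqrt{a\ell/n}\big).$$

The linear interpolant of $R$ between the midpoints differs from $R$ by $O(a^{-2})$. After multiplication by $\sqrt{n/a}$, these errors are $o(\ell^{-1/2})$.

By (19), between the midpoints of adjacent bins $I,J$ the normalized error is therefore a convex combination of $S_I$ and $S_J$, up to $o(\ell^{-1/2})$. At $x_I$ it is $S_I+o(\ell^{-1/2})$. Its supremum and its absolute supremum are thus $\max S_I$ and $\max|S_I|$ over the bins of $a$, to the same accuracy. The proof ends as before. ∎

PROOF OF THEOREM 2. The normalized errors are $O(\sqrt\ell)$. So it suffices to show that $f_{n,a}/f$ and $\sigma_{n,a}/\sigma$ are uniformly $1+o(1/\ell)$. For the first ratio this follows from (18).

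With probability tending to one, $|e_i|\le C\ell$ for all $i\le n$, and truncation at this level changes $E(e_i^2\mid\eta_i)$ by $O(1/n)$. Bernstein's inequality for the truncated variables gives

$$\sum_{i\le n}(e_i^2-1)1_I(\eta_i)=O\big(\sqrt{n\ell/a}+\ell^3\big).$$

Together with (17), (18) and (2), this shows that the empirical standard deviation of the $e_i$ in each bin is $1+o(1/\ell)$. In the bin $I$ we have $\xi_i=R(x_I)+\sigma(x_I)e_i+O((1+|e_i|)/a)$. The triangle inequality for standard deviations completes the proof. ∎

PROOF OF THEOREM 3. The order of $\nu$ was found in Lemma 5. If (6) holds, then $\sum_j\min(m_j,\varepsilon\ell)\sim|\mathcal A|$ for every $\varepsilon$. Lemma 5 and $\nu\le|\mathcal A|$ then give $\nu\sim|\mathcal A|$.

If (6) fails, there is an $\varepsilon\in(0,1)$ such that, along a subsequence, the layers with $m_j>\varepsilon\ell$ contain at least $\varepsilon|\mathcal A|$ members. Take such a layer and let $h$ be its greatest bin length. It has at least $m_j/h$ bins. Cut $[0,1)$ into $\lceil\varepsilon\ell/(4h)\rceil\le m_j/(2h)$ equal parts, and pair off the bins whose left endpoints lie in the same part. At most one bin is left over in each part. We obtain at least $m_j/(4h)$ pairs $\{I,J\}$, no two sharing a bin, each with $d=d(I,J)\le C/\varepsilon$.

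Take $q=\ell^{-4}$. Conditioning on $Z_I$ and using (8) and (9), for each pair we get

$$P(Z_I>t_I,\ Z_J>t_J)\ge\Psi(t_I)\,\Psi\Big(\frac{t_J-\rho t_I}{\sqrt{1-\rho^2}}\Big)\ge q|I|\,\Psi(C\sqrt d)\ge c_\varepsilon qh$$

with some $c_\varepsilon>0$. These probabilities may be subtracted from the union bound $q|\mathcal A|$ for $q\nu$. Thus $\nu\le(1-\varepsilon c_\varepsilon/4)|\mathcal A|$ along the subsequence. ∎

PROOF OF THEOREM 4. Part (a) follows from Theorem 3. In the other cases, by (15), it suffices to evaluate $\nu_T$ for fixed $T$ and then let $T\to\infty$. Put $w_n=\log^2B-\log^2A$. It tends to $0$, $w$ and $\infty$ in cases (b), (c) and (d) respectively. Write

$$F(b)=\int\operatorname{cap}K(b,x)\,dx,\qquad P_b=[\log^2A-\log^2b,\ \log^2B-\log^2b]\cap[0,T].$$

A box is empty unless $-T/\kappa\le x\le1$, so $F(b)\le(1+o(1))\operatorname{cap}([0,T]\times P_b)$.

In cases (b) and (c) take $T>\lim w_n$, and call $b$ *regular* if $[\log^2A,\log^2B]\subset[\log^2b,\log^2b+T)$. In terms of $\log^2b$, the regular values have measure $T-w_n$, and the other values with $P_b\ne\emptyset$ have measure $2w_n$. In case (d) call $b$ regular if $[\log^2b,\log^2b+T]\subset[\log^2A,\log^2B]$. The other values with $P_b\neq\emptyset$ then have measure $2T$.

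*The dense cases (c) and (d).* We first show that, uniformly over regular $b$,

$$F(b)=\operatorname{cap}([0,T]\times P_b)+o(1). \tag{20}$$

Let $r\in P_b$ and $N=\min(L,\lfloor\ell^2\rfloor)$, so that $N/\ell\to\infty$. There are $N$ consecutive members of $\mathcal A$ whose $r$-coordinates lie in $[0,T)$ and within $o(1)$ of $r$. Fix $0\le p_1<p_2\le T$. For these $a$ let $\Lambda_a$ be the arc $(a/\kappa)[p_1,p_2)$, whose length is of order $1/\ell$.

Take $x$ uniform on $[0,1]$, and let $Y$ count those of the $N$ integers for which $-ax\in\Lambda_a \pmod 1$. Then $EY\asymp N/\ell$. Given $ax\bmod1$, the point $a'x$ is a fixed translate of $ka'/a$, with $k$ uniform on $\{0,\dots,a-1\}$. By Lemma 4, the covariance of the indicators belonging to $a\ne a'$ is at most $|\Lambda_a|N/A$. Hence

$$\operatorname{Var}Y\le EY+O\big(N^3/(\ell A)\big)=o\big((EY)^2\big),$$

and $Y>0$ with probability tending to one. If $Y>0$ and $x\le1-T/\kappa$, then $K(b,x)$ has a point in $[p_1,p_2)\times[r-o(1),r+o(1)]$.

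Apply this to a finite grid of values $r,p_1,p_2$. It follows that the Hausdorff distance between $K(b,x)$ and $[0,T]\times P_b$ tends to zero in probability. This proves (20).

In case (c), (14) and (20) show that every limit point of $\nu_T/(2\log A)$ lies between

$$\frac{T-w}{T^2}\operatorname{cap}([0,T]\times[0,w])\quad\text{and}\quad\frac{T+w}{T^2}\operatorname{cap}([0,T]\times[0,w]).$$

Both tend to $H(w)$, and $H(w)\ge H(0)$ by monotonicity.

To find $H(0)$ we use the classical relation $E\sup_{[0,D]}e^X\sim D/2$ as $D\to\infty$, which expresses that Pickands' constant for the Wiener process is $1$. Under the probability measure with density $e^{X_1(T)}$, the process $X_1(T-p)-X_1(T)$, $0\le p\le T$, is a copy of $X$. The sum of two independent copies of $X$ has the law of $X(2\,\cdot)$. So $\operatorname{cap}([0,T]\times\{0\})=E\sup_{[0,2T]}e^X\sim T$, and $H(0)=1$.

In case (d) the irregular $b$ contribute $O(\ell)$ to (14) for fixed $T$. This is negligible compared with $\log^3B-\log^3A\ge w_n\ell$. Thus

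$$\nu_T\sim\frac{\operatorname{cap}([0,T]^2)}{T^2}\int_{\log^2A}^{\log^2B}2\sqrt u\,du=\frac{\operatorname{cap}([0,T]^2)}{T^2}\cdot\frac43(\log^3B-\log^3A).$$

The change of variables $(p,r)\mapsto(-p,p-r)$ preserves area. A square of side $D$ in the new variables has capacity $(E\sup_{[0,D]}e^X)^2\sim D^2/4$. Cover a large square of either kind by translates of a fixed square of the other kind, and use subadditivity. This gives $\operatorname{cap}([0,T]^2)\sim T^2/4$, and (d) follows.

*The lattice case (b).* Let $b$ be regular. The $r$-coordinates in a box differ by $o(1)$, and $\kappa/a=(1+o(1))L/\theta$ uniformly in $a\in\mathcal A$. For $0\le x\le1-T/\kappa$, the $p$-coordinates are those numbers $(\kappa/a)(k-ax)$, with $a\in\mathcal A$ and $k\in\mathbb Z$, that lie in $[0,T)$.

Take $x$ uniform on $[0,1)$ and write $Ax=i+u$, with $i$ an integer and $0\le u<1$. Put $x'=(i+u')/A$, with a new independent uniform variable $u'$ on $[0,1)$. Then $x'$ and $u$ are independent and uniform, and $|x-x'|\le1/A$. For $a=A+j$,

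$$L(k-ax)=L(k-i-u-jx')+O(L^2/A),$$

and $L^2/A\to0$. So in bounded ranges the $p$-coordinates differ by $o(1)$ from the points of $\theta^{-1}\Pi_L$, where

$$\Pi_L=\{L(k-u-jx'):\ k\in\mathbb Z,\ 0\le j<L\}.$$

This process has intensity one. Hence, with probability tending to one, it has no point within $o(1)$ of $0$ or $\theta T$. Uniformly over regular $b$ we get

$$F(b)=E\operatorname{cap}\big((\theta^{-1}\Pi_L\cap[0,T])\times\{0\}\big)+o(1). \tag{21}$$

Consider the lattice

$$\Gamma_{L,x}=\{(L(k+jx),\,j/L):\ k,j\in\mathbb Z\},$$

which has the fundamental domain $[0,L)\times[0,1/L)$. For $\tau=(Lu,v/L)$ with $0\le u,v<1$, the set $\Pi(\Gamma_{L,x})$ equals $\{L(k+u+jx):\ k\in\mathbb Z,\ 0\le j<L\}$. Replacing $(x',u)$ by $(1-x',1-u)$, we see that $\Pi_L$ has the law of $\Pi(\Gamma_{L,x})$ with $x$ uniform on $[0,1]$.

Long closed horocycles are equidistributed (Sarnak [14]). That is, as $L\to\infty$, the law of $\Gamma_{L,x}$ converges weakly to the invariant probability measure on the lattices of covolume one. The function

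$$\Gamma\mapsto E_\tau\operatorname{cap}\big((\theta^{-1}\Pi(\Gamma)\cap[0,T])\times\{0\}\big)$$

is bounded. It is also continuous. To see this, write $\Gamma+\tau=g(\mathbb Z^2+\tau_0)$ with $g\in SL_2(\mathbb R)$ and $\tau_0$ uniform on the unit square. For given $g$ and almost every $\tau_0$, no point lies on the boundary of $[0,\theta T]\times[0,1]$, so dominated convergence applies.

From (14) and (21) we now obtain

$$\frac{\nu_T}{2\log A}\to\frac1TE\operatorname{cap}\big((\theta^{-1}\Pi\cap[0,T])\times\{0\}\big).$$

Letting $T\to\infty$ gives $\nu/(2\log A)\to G(\theta)$.

Finally, in case (b) the block meets at most two layers, so $\mu\asymp\ell$ and (6) fails. Since $\nu/L\to G(\theta)/\theta$ and $\nu\le L$, Theorem 3 yields $0<G(\theta)<\theta$. ∎

#### LITERATURE

[1] ARMSTRONG, T. B. and KOLESÁR, M.: A simple adjustment for bandwidth snooping, *Rev. Econom. Stud.* **85** (2018) 732–765.

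[2] ARRATIA, R., GOLDSTEIN, L. and GORDON, L.: Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* **17** (1989) 9–25.

[3] CATTANEO, M. D., FARRELL, M. H. and FENG, Y.: Large sample properties of partitioning-based series estimators, *Ann. Statist.* **48** (2020) 1718–1741.

[4] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: Anti-concentration and honest, adaptive confidence bands, *Ann. Statist.* **42** (2014) 1787–1818.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: Central limit theorems and bootstrap in high dimensions, *Ann. Probab.* **45** (2017) 2309–2352.

[6] DEHEUVELS, P. and OUADAH, S.: Uniform-in-bandwidth functional limit laws, *J. Theoret. Probab.* **26** (2013) 697–721.

[7] EINMAHL, U. and MASON, D. M.: Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.* **33** (2005) 1380–1403.

[8] KABLUCHKO, Z.: Extreme-value analysis of standardized Gaussian increments, arXiv:0706.1849 (2007).

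[9] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[10] MARKLOF, J. and STRÖMBERGSSON, A.: The three gap theorem and the space of lattices, *Amer. Math. Monthly* **124** (2017) 741–745.

[11] NEUMEYER, N., RABE, J. and TRABS, M.: Asymptotic confidence bands for the histogram regression estimator, arXiv:2508.12391 (2025).

[12] PICKANDS, J.: Upcrossing probabilities for stationary Gaussian processes, *Trans. Amer. Math. Soc.* **145** (1969) 51–73.

[13] PROKSCH, K., WERNER, F. and MUNK, A.: Multiscale scanning in inverse problems, *Ann. Statist.* **46** (2018) 3569–3602.

[14] SARNAK, P.: Asymptotic behavior of periodic orbits of the horocycle flow and Eisenstein series, *Comm. Pure Appl. Math.* **34** (1981) 719–739.

[15] SHARPNACK, J. and ARIAS-CASTRO, E.: Exact asymptotics for the scan statistic and fast alternatives, *Electron. J. Stat.* **10** (2016) 2641–2684.

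[16] SIEGMUND, D. and VENKATRAMAN, E. S.: Using the generalized likelihood ratio statistic for sequential detection of a change-point, *Ann. Statist.* **23** (1995) 255–271.
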